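# The Memory–Delay Trade-off for Online Change-Point Detection in Two-Community Networks, and Its Transition at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An online detector cannot keep all the networks it has seen. We determine how its delay depends on its memory for independent, bounded-degree stochastic block model layers with two equal communities on $N$ nodes. At an unknown time after a burn-in of $N\log^3N$ layers, $s$ randomly chosen nodes switch communities. The detector sees each layer in full, carries $m$ bits to the next one, and may err with a polynomially small probability $\alpha$. Let $x$ be the signal-to-noise ratio of one layer, so that $x=1$ is the Kesten–Stigum threshold.

For $x<1$, $s$ of order $N$ and $\log N\ll m\ll\sqrt N$, the optimal delay has order $(1-x)N\log(1/\alpha)/(xm^2)$, with constants that do not depend on the connection probabilities. It is attained by monitoring a quadratic form in a path expansion of the inverse Bethe Hessian. For $x>1$ and $m\ge C\log N$, the optimal delay is $1+N/(sm)$ up to logarithmic factors, for every $s$. Hence, when $s$ has order $N$, logarithmic delay needs order $\sqrt N$ bits below the threshold and only $O(\log^2N)$ bits above it.

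*AMS (2000) subject classification.* Primary 62L10; Secondary 62H30, 68Q17.

*Keywords and phrases.* Change-point detection, Sparse networks, Memory constraints, Bethe Hessian, Kesten–Stigum threshold.

## 1 Introduction

Network data often arrive as a sequence of graphs on the same nodes, and one would like to know when the communities behind them change. Work on this question falls into two groups.

1. *Offline detection*, where the whole sequence is stored. See Wang et al. (2021), and Gangrade et al. (2019) for the related two-sample problem.
2. *Online detection*, where an alarm must be raised as the layers arrive. See Yu et al. (2021) and Hwang et al. (2022).

Hwang et al. (2022) proposed two kinds of online detectors. The first compares estimated partitions through their variation of information. The second counts the negative eigenvalues of a Bethe Hessian. Apart from a window of recent layers, the first needs an entire partition from the past, while the second needs little more than an integer. This contrast raises a basic question. *How much must a detector remember about the communities, and how much delay does forgetting cost?* Limited storage is part of what makes a procedure online (Chen et al., 2022), but the delay bounds cited above do not take it into account.

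We study this question for the sparse two-community model. The answer depends on whether one layer is above or below the Kesten–Stigum threshold $x=1$. Under the assumptions of Section 4.1, the contributions are as follows.

(a) *An inverse-square law below the threshold.* When a constant fraction of the nodes switch and $\log N\ll m\ll\sqrt N$, the optimal delay has order
$$\frac{1-x}{x}\cdot\frac{N\log(1/\alpha)}{m^2}.$$
The lower bound covers all $m$-bit detectors, with unlimited computation on each layer. The matching detector uses both ingredients of Hwang et al.: a stored piece of the partition, and the Bethe Hessian.

(b) *An inverse-linear law above the threshold.* For every number $s$ of switching nodes and every $m\ge C\log N$, the optimal delay is $1+N/(sm)$ up to logarithmic factors.

(c) *A sharp transition in memory.* When a constant fraction of the nodes switch, logarithmic delay is possible with polylogarithmic memory if and only if $x>1$. For $x<1$ it takes order $\sqrt N$ bits.

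The closest earlier result is due to Kapralov et al. (2015). They showed that $\tilde\Omega(\sqrt N)$ bits are needed to tell a stream of random bipartite graphs from a stream of Erdős–Rényi graphs. Their proof uses the Fourier method of Gavinsky et al. (2007) and a layer-by-layer argument, and our lower bound in (a) follows that outline. Their layers have average degree below one, so that the components are essentially trees. Ours may have a giant component and arbitrarily large constant degree. We use permutation symmetry in place of the tree structure, which reaches the exact threshold and gives the correct dependence on $x$ and $\alpha$. The lower bound in (b) uses a different argument, based on isolated nodes.

Yun et al. (2014) study memory-limited community recovery, and Cao et al. (2019) study change detection from linear sketches. Neither gives a lower bound on delay for general memory-limited detectors.

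Section 2 sets up the model, Section 3 presents two detectors, Section 4 states the results, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Background and Preliminaries

### 2.1 Data Generative Model

Let $N$ be even and $\Omega=\{z\in\{\pm1\}^N:\sum_v z_v=0\}$. For $a>b>0$, put
$$d=\frac{a+b}{2},\qquad \lambda=\frac{a-b}{a+b},\qquad x=d\lambda^2 .$$
Under $P_z$, a graph with adjacency matrix $\mathbf A$ has independent edges, and $P_z(A_{uv}=1)=\frac dN(1+\lambda z_uz_v)$.

The labels $z$ are uniform on $\Omega$. The labels $\tilde z$ are obtained by switching $s/2$ uniformly chosen nodes of each community. Given $(z,\tilde z)$, the layers $\mathbf A^{(1)},\mathbf A^{(2)},\dots$ are independent, with law $P_z$ for $t<\tau$ and $P_{\tilde z}$ for $t\ge\tau$. We write $\mathbb P_\tau$ for the resulting law.

### 2.2 Detectors with Bounded Memory

**Definition 1.** An *$m$-bit detector* has states $M_t\in\{0,1\}^m$, with $M_0$ fixed and
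$$M_t=\Phi_t(M_{t-1},\mathbf A^{(t)},U_t).$$
The $U_t$ are independent random inputs. The maps $\Phi_t$ are arbitrary and may depend on all parameters except $\tau$. One state is absorbing, and the alarm time $\hat\tau$ is the time at which it is reached.

**Definition 2.** Given $\alpha$ and a burn-in $\tau_0$, the *optimal delay* $D^*(m)$ is the least integer $D$ for which some $m$-bit detector satisfies
$$\mathbb P_\tau(\tau\le\hat\tau<\tau+D)\ge1-\alpha\qquad\text{for all }\tau_0\le\tau\le1/\alpha. \tag{2.1}$$

Condition (2.1) controls both false alarms and late alarms. It averages over the labels, so our lower bounds also apply to guarantees for worst-case labels.

### 2.3 Notations

Put $\Lambda=\log(1/\alpha)$, $[n]=\{1,\dots,n\}$, and let $\mathbf J$ be the all-ones matrix. We write $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This is jointly convex and is at most the Kullback–Leibler and $\chi^2$ divergences. The constants $c,C$ may depend on the parameters held fixed in Section 4.1.

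For a probability density $f$ with respect to the uniform law on $\Omega$, let $P_f=\mathbb E[f(z)P_z]$. Let $\bar P$ be this mixture for $f=1$. Given one layer $\mathbf A\sim P_z$ with $z$ uniform, $\langle\cdot\rangle$ denotes posterior expectation, $z'$ is a draw from the posterior, and $R=z^Tz'/N$ is the *overlap*.

### 2.4 Results from Relevant Works

**(R1)** (Filmus and Mossel, 2019, Sections 3 and 9.) There is an orthogonal decomposition $L^2(\Omega)=V_0\oplus\dots\oplus V_{N/2}$ into pairwise non-isomorphic irreducible representations of the symmetric group.

- The space $V_k$ is spanned by the permutations of $g_k=\prod_{i\le k}(z_{2i-1}-z_{2i})$, and $\mathbb E g_k^2\ge2^k$.
- Polynomials of degree at most $k$ restrict to $V_0\oplus\dots\oplus V_k$.
- Each $g\in V_k$ is the restriction of a homogeneous multilinear polynomial of degree $k$ whose $L^2$ norm on $\{\pm1\}^N$ is at most its norm on $\Omega$.

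**(R2)** (Hypercontractivity; O'Donnell, 2014, Chapter 9.) A polynomial $g$ of degree $k$ on $\{\pm1\}^N$ satisfies $\|g\|_q\le(q-1)^{k/2}\|g\|_2$ for $q\ge2$.

**(R3)** (Massoulié, 2014; Mossel et al., 2018; for prescribed labels, Bordenave et al., 2018, Theorem 5.) If $x>1$, there are $\epsilon>0$ and an estimator $\hat z(\mathbf A)\in\{\pm1\}^N$ with $\mathbb E(z^T\hat z/N)^2\ge\epsilon$ for all large $N$.

### 2.5 The Bethe Hessian Matrix

The Bethe Hessian of Saade et al. (2014) is $\mathbf H_r=(r^2-1)\mathbf I+\mathrm{Diag}(\mathbf A\mathbf 1)-r\mathbf A$. Its negative eigenvalues count the communities above the threshold (Stephan and Zhu, 2025; Dong and McKenzie, 2026). Below the threshold we use its inverse.

If the graph is a forest and $r=1/\lambda$, the $(u,v)$ entry of $(r^2-1)\mathbf H_r^{-1}$ is the sum of $\lambda^{|\gamma|}$ over paths $\gamma$ from $u$ to $v$. We work with a centered and truncated form of this expansion. For $u\ne v$, let
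$$Y_{uv}=\sum_{j=1}^{\ell}\lambda^j\sum_{\gamma}\prod_{e\in\gamma}\Big(A_e-\frac dN\Big),\qquad \sigma_\ell=\sum_{j=1}^\ell x^j, \tag{2.2}$$
where $\gamma$ runs over the self-avoiding paths of length $j$ from $u$ to $v$ in the complete graph. Path sums of this kind appear in Massoulié (2014) and Hopkins and Steurer (2017).

## 3 Online Change-point Detection Methods

Both detectors watch the nodes in $[n]$, and use the relative labels $c_v=z_1z_v$. The constants $C_1,C_2$ are taken large enough.

### 3.1 A Bethe Hessian Detector for $x<1$

Suppose $s\ge\Xi N$. Put $n=\lfloor m/2\rfloor$, let $\ell$ be the least integer with $x^\ell\le1/2$, and let $\mu=\binom n2\sigma_\ell/N$.

**Algorithm 1.**

1. For $2\le v\le n$, count the occurrences of the edge $\{1,v\}$ in $L=\lceil C_1N\Lambda\rceil$ layers. Store $\hat c_v=1$ if the count exceeds $Ld/N$, and $\hat c_v=-1$ otherwise. Treat $\lfloor m/(8\log_2N)\rfloor$ nodes at a time, and set $\hat c_1=1$.
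2. For each later layer compute $T=\sum_{u<v\le n}\hat c_u\hat c_vY_{uv}$, rounded to a multiple of $N^{-3}$.
3. Split these layers into blocks of length $B=\lceil750/(\Xi^2\mu)\rceil$. A block *votes* if its average of $T$ is below $(1-\Xi/4)\mu$.
4. Split the blocks into groups of $\lceil10\Lambda\rceil$. Raise the alarm at the end of the first group in which at least half the blocks vote.

### 3.2 A Fingerprint Detector for $x>1$

Put $n=\min\{N,\lceil2N\Lambda/s\rceil\}$. Fix a prime $p\in[N/\alpha^2,2N/\alpha^2]$, and store a uniformly random $\xi\in\mathbb F_p$. On each layer, compute the estimator $\hat z$ of (R3) after permuting the nodes at random, and then undo the permutation. Let $\bar z=N^{-1}\sum_v\hat z_v$.

**Algorithm 2.**

1. A *sweep* goes through $[n]$ in batches of $\lfloor m/(C_2\log N)\rfloor$ nodes, and spends $\lceil C_1\Lambda\rceil$ layers on each batch.
2. For each $v$ in the batch, let $\hat c_v$ be the sign of the sum of $\hat z_1\hat z_v-\bar z^2$ over those layers.
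3. Accumulate $F=\sum_{v\le n}\hat c_v\xi^v \pmod p$, and discard the $\hat c_v$ after each batch.
4. Repeat sweeps. Raise the alarm at the end of the first sweep whose $F$ differs from that of the initial sweep.

**Remark 1.** Step 3 is polynomial fingerprinting, in the spirit of Karp and Rabin (1987). Algorithm 2 never stores the old partition. Algorithm 1 stores only $m/2$ of its labels.

## 4 Theoretical Results

### 4.1 Assumptions

(A) The parameters $a>b>0$ are fixed, and $N\to\infty$.

(B) $\alpha=N^{-\beta}$ for a fixed $\beta\ge3$, and $\tau_0=\lceil N\log^3N\rceil$.

(C) $s$ is even and $2\le s\le N/2$.

All statements hold for sufficiently large $N$. Both $s$ and $m$ may depend on $N$.

### 4.2 Results below and at the Threshold

**Theorem 1.** *Let $x<1$ and $m/\log N\to\infty$.*

*(i) If $m=o(\sqrt N)$, then for every $s$,*
$$D^*(m)\ge\frac1{450}\cdot\frac{1-x}{x}\cdot\frac{N\log(1/\alpha)}{m^2}.$$

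*(ii) If $m\le\sqrt N$ and $s\ge\Xi N$ for a fixed $\Xi>0$, then Algorithm 1 gives, for an absolute constant $C_0$,*
$$D^*(m)\le C_0\Big(\frac1{\Xi^2}\cdot\frac{1-x}{x}\cdot\frac N{m^2}+1\Big)\log(1/\alpha).$$

**Theorem 2.** *Let $x=1$, $m/\log N\to\infty$ and $m=o((N/\log N)^{1/4})$. Then $D^*(m)\ge c\sqrt{N\log N}/m^2$ for every $s$.*

The lower bounds rest on three lemmas about a single layer. Define the operator $\mathcal Kg(z)=\mathbb E[g(z')\mid z]$. It satisfies $\mathbb E[g\,\mathcal Kg]=\mathbb E\langle g\rangle^2$ and commutes with permutations. By (R1) and Schur's lemma, it acts on $V_k$ as a scalar $\kappa_k\ge0$. The posterior is symmetric under $z\mapsto-z$, so $\kappa_k=0$ for odd $k$.

**Lemma 1.** *Let $\omega=CN^{-1/2}$ if $x<1$, and $\omega=C(\log N/N)^{1/4}$ if $x=1$. Then $\mathbb E|R|^k\le(\sqrt k\,\omega)^k$ for all $k\ge2$, and $\mathbb P(|R|>1/2)\le Ce^{-cN}$.*

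**Lemma 2.** *If $x<1$, then $\limsup N\kappa_2\le x/(1-x)$.*

**Lemma 3.** *Let $x\le1$, $m/\log N\to\infty$ and $m\omega\to0$. Uniformly over densities $f\le e^{2m}$,*
$$\chi^2(P_f\,\|\,\bar P)\le70\,\kappa_2m^2+o(m^2\omega^2).$$

Lemma 3 says that $m$ bits of knowledge about the labels, in any form, barely help to predict the next layer.

### 4.3 Results above the Threshold

**Theorem 3.** *(i) For every $x$, every $s$ and every $m\ge1$, we have $D^*(m)\ge cN/(sm)$.*

*(ii) If $x>1$ and $m\ge C\log N$, then Algorithm 2 gives, for every $s$,*
$$D^*(m)\le C\Big(\log N+\frac{N\log^3N}{sm}\Big).$$

Since $D^*$ is nonincreasing in $m$, the three theorems locate the transition.

**Corollary 1.** *Let $s\ge\Xi N$ for a fixed $\Xi>0$. A delay of $O(\log N)$ is*

- *attainable with $O(\log^2N)$ bits if $x>1$;*
- *not attainable with $o((N/\log N)^{1/4})$ bits if $x=1$;*
- *attainable with $\sqrt N$ bits, but not with $o(\sqrt N)$ bits, if $x<1$.*

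## 5 Conclusion

With enough memory, a large change can be found after logarithmically many layers on either side of the Kesten–Stigum threshold. What the threshold determines is the cost in memory. Above it a short fingerprint of the past is enough. Below it no encoding of the past improves on storing labels by more than a constant factor in delay, in the range of Theorem 1.

Several questions are not settled here. For $x<1$ and $s=o(N)$ both of our lower bounds apply, but we have no matching upper bound. We also have no matching upper bound at $x=1$. Three or more communities, degree parameters and sliding windows are outside our results.

## Appendix A Proofs below and at the Threshold

### A.1 Moments of Path Sums

**Lemma 4.** *Let the edges be independent with probabilities $p_{uv}$, where the symmetric matrix $\mathbf p$ has entries $O(1/N)$. Fix $\ell$. Uniformly over $u\ne v$,*
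$$\mathbb EY_{uv}=\sum_{j\le\ell}\lambda^j\big[(\mathbf p-\tfrac dN\mathbf J)^j\big]_{uv}+O(N^{-2}),\qquad \mathbb EY_{uv}^2=\sum_{j\le\ell}\lambda^{2j}[\mathbf p^j]_{uv}+O(N^{-2}).$$
*If $\{u,v,u',v'\}$ has $i\in\{3,4\}$ elements, then $\mathrm{Cov}(Y_{uv},Y_{u'v'})=O(N^{1-i})$.*

*Proof.* Only $O(N^{j-2})$ walks of length $j$ from $u$ to $v$ fail to be self-avoiding, and each has weight $O(N^{-j})$. This gives the first formula.

Now take two paths with $i$ distinct endpoints in total, whose union has $n_V$ nodes and $n_E$ edges. The mean of the product of their weights, and the product of the means, are both $O(N^{-n_E})$. There are $O(N^{n_V-i})$ pairs of each shape.

A pair contributes to a covariance only if the paths share an edge. The union is then connected, so $n_E\ge n_V-1$, which gives the covariance bound.

Two different paths from $u$ to $v$ have a connected union containing a cycle, so $n_E\ge n_V$. Such pairs contribute $O(N^{-2})$ to $\mathbb EY_{uv}^2$. Pairs of identical paths give the main term. ∎

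Under $P_y$ with $y\in\Omega$, we have $\mathbf p=\frac dN(\mathbf J+\lambda yy^T)$ and $\mathbf Jy=0$. Hence
$$\mathbb EY_{uv}=\frac{\sigma_\ell\,y_uy_v}N+O(N^{-2}),\qquad \mathbb EY_{uv}^2=\frac1N\sum_{j\le\ell}x^j(1+\lambda^jy_uy_v)+O(N^{-2}). \tag{A.1}$$

### A.2 Proof of Lemma 1

We start from the second moment calculation of Mossel et al. (2015). Let $\mathbb E_0$ denote expectation under $G(N,d/N)$. Let $L_z$ be the density of $P_z$ with respect to this law, and $\bar L$ the density of $\bar P$. Write $\mathbb E_*$ and $\mathbb P_*$ when $z,z'$ are independent and uniform on $\Omega$. With $x_N=x/(1-d/N)$,
$$Z(z,z'):=\mathbb E_0L_zL_{z'}=\prod_{u<v}\Big(1+\frac{x_N}Nz_uz_vz'_uz'_v\Big)=e^{xNR^2/2-x/2-x^2/4+O(R^2+1/N)}. \tag{A.2}$$

Under $\mathbb P_*$, the overlap lies on a lattice of spacing $4/N$, and $\mathbb P_*(R=r)=\binom{N/2}{N(1+r)/4}^2/\binom N{N/2}$. Stirling's formula gives
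$$\mathbb P_*(R=r)\le\frac{C\sqrt N}{1+N(1-r^2)}e^{-N(r^2/2+r^4/12)}\le\frac C{\sqrt N}e^{-Nr^2/2-Nr^4/24}. \tag{A.3}$$

Put $G=\mathbb E_*[L_zL_{z'}\mathbf 1\{|R|\ge t\}]$, so that $G\le\bar L^2$. When $z'$ is a posterior draw,
$$\mathbb P(|R|\ge t)=\mathbb E_0[G/\bar L]\le\mathbb E_0\sqrt G\le\big(\mathbb E_*[Z\,\mathbf 1\{|R|\ge t\}]\big)^{1/2}.$$
By (A.2) and (A.3), the right side is at most $Ce^{-(1-x)Nt^2/8}$ if $x<1$, and at most $CN^{1/4}e^{-Nt^4/48}$ if $x=1$. Integrating these tails proves the lemma. ∎

### A.3 Proof of Lemma 2

For fixed $z$, the function $z'\mapsto R^2-1/(N-1)$ is even, has degree two, and has mean zero on $\Omega$. It therefore lies in $V_2$, and
$$\mathbb ER^2-\frac1{N-1}=\kappa_2\Big(1-\frac1{N-1}\Big).$$
Put $X=N^{-1}\sum_{u\ne v}\langle z_uz_v\rangle^2$, so that $\mathbb EX=N\,\mathbb ER^2-1$. It suffices to show that $\limsup\mathbb EX\le x/(1-x)$. We compare $X$ with $X'=N^{-1}\sum_{u\ne v}Y_{uv}^2$, through
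$$\Delta=N^{-1}\sum_{u\ne v}\big(\langle z_uz_v\rangle-Y_{uv}\big)^2.$$

Let $\mathbb E_{z,z'}$ denote expectation under the density $L_zL_{z'}/Z$. Since $\bar L\langle g\rangle=\mathbb E_*[L_zg(z)]$,
$$\mathbb E_0[\bar L^2\Delta]=\mathbb E_*\Big[Z\cdot\mathbb E_{z,z'}\frac1N\sum_{u\ne v}(z_uz_v-Y_{uv})(z'_uz'_v-Y_{uv})\Big].$$
Under $\mathbb E_{z,z'}$ the edges are independent. Up to entries of size $O(N^{-2})$, their probabilities are
$$\mathbf p=\tfrac dN\big(\mathbf J+\lambda zz^T+\lambda z'z'^T+\lambda^2yy^T\big),\qquad y_v=z_vz'_v.$$
The vectors $\mathbf 1,z,z',y$ are pairwise orthogonal, except that $\mathbf 1^Ty=z^Tz'=NR$. By Lemma 4, each of
$$\frac1N\sum_{u\ne v}z_uz_v\,\mathbb E_{z,z'}Y_{uv},\qquad\frac1N\sum_{u\ne v}z'_uz'_v\,\mathbb E_{z,z'}Y_{uv},\qquad\frac1N\sum_{u\ne v}\mathbb E_{z,z'}Y_{uv}^2$$
equals $\sigma_\ell+O(|R|+1/N)$. Therefore
$$\mathbb E_0[\bar L^2\Delta]=\mathbb E_*\big[Z\cdot\big(NR^2-1-\sigma_\ell+O(|R|+1/N)\big)\big].$$
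Under $\mathbb P_*$, the variable $\sqrt NR$ converges to a standard normal, and (A.3) gives uniform integrability. The right side thus tends to
$$\epsilon_\ell:=\frac{e^{-x/2-x^2/4}}{\sqrt{1-x}}\Big(\frac x{1-x}-\sigma_\ell\Big),$$
and $\epsilon_\ell\to0$ as $\ell\to\infty$.

Return to $\bar P$. We have $\mathbb E\sqrt\Delta=\mathbb E_0[\bar L\sqrt\Delta]\le\sqrt{\epsilon_\ell}+o(1)$. Also $\mathbb EX'\to\sigma_\ell$ by (A.1), and $\mathbb EX^2\le N^2\mathbb ER^4\le C$ by Lemma 1. The triangle inequality gives $\sqrt X\le\sqrt{X'}+\sqrt\Delta$. So for every $K>0$,
$$\mathbb EX\le\mathbb E[X\wedge K]+\frac CK\le\Big(\sqrt{\mathbb EX'}+\big(\sqrt K\,\mathbb E\sqrt\Delta\big)^{1/2}\Big)^2+\frac CK.$$
Let $N\to\infty$, then $\ell\to\infty$, then $K\to\infty$. ∎

### A.4 Proof of Lemma 3

Let $f_k$ be the projection of $f$ on $V_k$. Since $dP_f/d\bar P=\langle f\rangle$,
$$\chi^2(P_f\,\|\,\bar P)=\mathbb E\langle f-1\rangle^2=\sum_{k\ge2}\kappa_k\|f_k\|^2. \tag{A.4}$$

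*Step 1: the weights.* Extend $f$ by zero and renormalize it to a density $F$ on the cube. Then $F\le(N+1)e^{2m}\le e^{3m}$. Take $q=2+6m/k$. Hölder's inequality, (R2) and (R1) give
$$\|f_k\|^2=\mathbb E_{\rm cube}[Ff_k]\le e^{3m/q}(q-1)^{k/2}\|f_k\|.$$
Hence
$$\|f_k\|^2\le\big(e(1+6m/k)\big)^k. \tag{A.5}$$
In particular $\|f_2\|^2\le70m^2$.

*Step 2: eigenvalues at low levels.* Expanding $R^k$ into nonnegative terms gives, for $k\le N/2$,
$$\mathbb ER^k=N^{-k}\sum_{v_1,\dots,v_k}\mathbb E\langle z_{v_1}\cdots z_{v_k}\rangle^2\ge2^{-k}\,\mathbb E\langle z_1\cdots z_k\rangle^2.$$
The polynomial $g_k$ is a signed sum of $2^k$ monomials of degree $k$. By Minkowski's inequality and Lemma 1,
$$\kappa_k=\frac{\mathbb E\langle g_k\rangle^2}{\mathbb Eg_k^2}\le2^k\,\mathbb E\langle z_1\cdots z_k\rangle^2\le(4\sqrt k\,\omega)^k. \tag{A.6}$$
For $4\le k\le20m$, the $k$-th term of (A.4) is therefore at most $(142\,m\omega)^k$. These terms sum to $O(m^4\omega^4)$.

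*Step 3: eigenvalues at high levels.* The function $g_k$ takes only the values $0$ and $\pm2^k$. Hence
$$\kappa_k\le\mathbb P\big(g_k(z')\ne0\mid g_k(z)\ne0\big).$$
By symmetry, $R$ is independent of $z$. Given $(z,R)$, the nodes on which $z'$ agrees with $z$ form independent uniform subsets of the two communities, each of relative size $(1+R)/2$.

Suppose $g_k(z)\ne0$, $k>20m$ and $|R|\le1/2$. Reveal $z'$ on the first $20m=o(N)$ pairs $\{2i-1,2i\}$, one pair at a time. Each pair has one node in each community of $z$. It receives opposite labels under $z'$ with conditional probability at most $5/8+o(1)\le3/4$. So
$$\kappa_k\le(3/4)^{20m}+Ce^{-cN}.$$
Since $\|f\|^2\le e^{2m}$, the terms with $k>20m$ sum to $O(e^{-m})=o(m^2\omega^2)$. ∎

### A.5 Proofs of Theorem 1(i) and Theorem 2

Let a detector satisfy (2.1). We may assume $D\le N^2$. Put $\mathbb P=\mathbb P_{\lfloor1/\alpha\rfloor}$ and $\mathbb Q=\mathbb P_{\tau_0}$, and consider the affinity
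$$\rho_t=\sum_y\sqrt{\mathbb P(M_t=y)\,\mathbb Q(M_t=y)}.$$
We have $\rho_{\tau_0-1}=1$. By time $\tau_0+D-1$, the alarm has been raised with $\mathbb P$-probability at most $\alpha$ and with $\mathbb Q$-probability at least $1-\alpha$. Hence $\rho_{\tau_0+D-1}\le2\sqrt\alpha$.

Fix $t$ with $\tau_0-1\le t<\tau_0+D-1$. Call a state $y$ *typical* if both of its probabilities at time $t$ are at least $e^{-2m}$. By Cauchy–Schwarz, the other states contribute at most $2e^{-m}2^{m/2}\le2e^{-m/2}$ to $\rho_t$.

Given a typical state, the next layer has law $P_f$ under $\mathbb P$ and $P_{\tilde f}$ under $\mathbb Q$. Here $f$ and $\tilde f$ are the conditional densities of $z$ and $\tilde z$. Both label vectors are uniform a priori, so Bayes' rule gives $f,\tilde f\le e^{2m}$. By Lemma 3,
$$\tfrac12h^2(P_f,P_{\tilde f})\le h^2(P_f,\bar P)+h^2(P_{\tilde f},\bar P)\le\eta:=140\,\kappa_2m^2+o(m^2\omega^2).$$

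Affinity cannot decrease when we pass from $(M_t,\mathbf A^{(t+1)})$ to $M_{t+1}$. Thus $\rho_{t+1}\ge(1-\eta)\rho_t-2e^{-m/2}$, and
$$(1-\eta)^D\le2\sqrt\alpha+2De^{-m/2}\le3\sqrt\alpha.$$
Since $\eta\to0$, it follows that $D\ge\Lambda/(3\eta)$.

If $x<1$, Lemma 2 gives $\eta\le150\,xm^2/((1-x)N)$. If $x=1$, (A.6) gives $\eta\le Cm^2\sqrt{\log N/N}$. ∎

### A.6 Proof of Theorem 1(ii)

The stored labels take at most $m/2$ bits, and the counters of Step 1 take at most $m/4$ bits. The running sum and the vote count take $O(\ell\log N)=o(m)$ bits.

Step 1 lasts $O(N\log^2N)$ layers, so it ends before $\tau_0$. By the Chernoff bound, $\hat c_v=c_v$ for all $v\le n$ except with probability $\alpha^2$.

The number $j$ of switching nodes in $[n]$ is hypergeometric, with mean in $[\Xi n,n/2]$. Since $n/\log N\to\infty$, we have $\Xi n/2\le j\le3n/4$ except with probability $\alpha^2$. In that case
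$$\sum_{u<v\le n}c_uc_v\tilde z_u\tilde z_v=\binom n2-2j(n-j)\le\Big(1-\frac\Xi2\Big)\binom n2.$$

Condition on the labels and on Step 1, with both of these events holding. By (A.1), the mean of $T$ is $(1+o(1))\mu$ before the change and at most $(1-\Xi/2+o(1))\mu$ after it. By Lemma 4, its variance before rounding is in both cases at most
$$(2+o(1))\mu+O(n^3/N^2+n^4/N^3)\le3\mu.$$
The rounding error is $o(\mu)$.

Both means are thus at distance at least $\Xi\mu/5$ from the voting threshold, on the correct side. By Chebyshev's inequality, a block lying on one side of $\tau$ decides wrongly with probability at most $75/(B\Xi^2\mu)\le1/10$. By Hoeffding's inequality, a group lying on one side of $\tau$ decides wrongly with probability at most $\alpha^3$.

At most $1/\alpha$ groups end before $\tau$, and some group lies entirely within $[\tau,\tau+2B\lceil10\Lambda\rceil)$. Hence (2.1) holds with $D=2B\lceil10\Lambda\rceil$. Finally, $\sigma_\ell\ge x/(2(1-x))$ gives $\mu\ge xm^2/(18(1-x)N)$, which yields the stated bound. ∎

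## Appendix B Proof of Theorem 3

### B.1 The Lower Bound

Suppose (2.1) holds with $1\le D\le\delta N/(sm)$, for a small constant $\delta$. We derive a contradiction. Define $\mathbb P$ and $\mathbb Q$ as in A.5. The implicit constants below depend only on $a$.

*Step 1: pairing the nodes.* Split the nodes into $N/2$ ordered pairs uniformly at random. Give pair $i$ the labels $(w_i,-w_i)$, where the $w_i$ are independent uniform signs. Let $S$ be a uniform set of $r=s/2$ pairs, and let $w^S$ be $w$ with the signs in $S$ reversed. Then $(w,w^S)$ generates $(z,\tilde z)$ with the correct law. We condition on the pairing. All the bounds below are uniform in it.

*Step 2: each layer ignores many pairs.* Generate a layer by drawing $\Gamma\sim G(N,a/N)$ and keeping each edge between communities with probability $b/a$. The result does not depend on the labels of nodes isolated in $\Gamma$.

Let $\mathcal I$ be the set of pairs whose two nodes are both isolated in $\Gamma$. Its size has mean $(1+o(1))e^{-2a}N/2$ and variance $O(N)$. Put $q=\lfloor e^{-2a}N/(8r)\rfloor$, which has order $N/s$ when $\delta$ is small. By Chebyshev's inequality, $|\mathcal I|\ge2qr$ with probability $1-O(1/N)$.

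In the $D$ layers starting at $\tau_0$, condition $\Gamma$ on this event. This changes $\mathbb P$ and $\mathbb Q$ by $O(D/N)=O(\delta)$ in total variation. We keep the same symbols for the modified laws.

The set $\mathcal I$ is uniform given its size. We may therefore generate it in three stages.

1. Draw independent uniform $r$-sets $S_1,\dots,S_{2q}$ of pairs.
2. Draw the size $|\mathcal I|$ independently.
3. Take a uniform superset of $\bigcup_jS_j$ of that size.

Given the $S_j$, the law of the layer is symmetric in them, and it does not depend on $w$ restricted to their union.

*Step 3: one update is insensitive to the change.* Fix $t\in[\tau_0,\tau_0+D)$ and write $M=M_{t-1}$. Let $K(\cdot\mid M,w)$ be the law of the next state when the layer has labels $w$. We claim that
$$\mathbb E_{\mathbb P}\,h^2\big(K(\cdot\mid M,w),K(\cdot\mid M,w^S)\big)\le38\,m/q. \tag{B.1}$$

Under $\mathbb P$, the pair $(M,w)$ is independent of $S$ and of the sets $S_j$ used for layer $t$. Put $E_i=S_1\cup\dots\cup S_i$, and consider the mutual informations
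$$\psi_i=I(M;w_{E_i^c}\mid S_1,\dots,S_i)\in[0,m].$$
There is an index $i<q$ with $\psi_i-\psi_{i+1}\le m/q$. Fix it, and put $X=(M,S_1,\dots,S_i,w_{E_i^c})$. Define $X^S$ in the same way from $w^S$.

The law of $M_t$ given $(M,w,S_1,\dots,S_i)$ depends only on $X$. Call it $K(\cdot\mid X)$. Let $K(\cdot\mid X,S)$ be this law when we also condition on $S_{q+1}=S$. By Step 2,
$$K(\cdot\mid X,S)=K(\cdot\mid X^S,S).$$
Put $\varphi(X,S)=h^2\big(K(\cdot\mid X),K(\cdot\mid X,S)\big)\le2$. By convexity and the triangle inequality, the left side of (B.1) is at most
$$2\,\mathbb E\varphi(X,S)+2\,\mathbb E\varphi(X^S,S).$$

For the first term, the sets $S_{q+1},\dots,S_{2q}$ are independent given $X$ and play symmetric roles. Hence
$$\mathbb E\varphi(X,S)\le I(S_{q+1};M_t\mid X)\le\frac1qI(S_{q+1},\dots,S_{2q};M_t\mid X)\le\frac mq.$$

For the second term, let $\nu$ and $\nu'$ be the laws of $(X,S)$ and $(X^S,S)$. Let $\nu^\circ$ be obtained from $\nu$ by replacing the signs in $S\setminus E_i$ with fresh uniform signs. The chain rule for mutual information gives
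$$\mathrm{KL}(\nu\,\|\,\nu^\circ)=\psi_i-\psi_{i+1}\le m/q.$$
Reversing the signs in $S$ exchanges $\nu$ and $\nu'$ and preserves $\nu^\circ$. So $h^2(\nu,\nu')\le4m/q$. Using $\nu'\le2\nu+2(\sqrt\nu-\sqrt{\nu'})^2$ pointwise, we get
$$\mathbb E\varphi(X^S,S)\le2\,\mathbb E\varphi(X,S)+4h^2(\nu,\nu')\le18\,m/q.$$
This proves (B.1).

*Step 4: adding up the updates.* The argument is a form of Hellinger subadditivity (compare Jayram, 2009). Given $(w,S)$, the states from time $\tau_0-1$ on form a Markov chain, with the same initial law under $\mathbb P$ and $\mathbb Q$. Put
$$y_t=\sqrt{\frac{K(M_t\mid M_{t-1},w^S)}{K(M_t\mid M_{t-1},w)}}-1,$$
and let $h_t^2$ be the squared distance inside (B.1). Under $\mathbb P$, given $(w,S)$ and the past, $y_t$ has mean $-h_t^2/2$ and second moment at most $h_t^2$. Summing (B.1) over the $D$ layers gives $\mathbb E_{\mathbb P}\sum h_t^2=O(\delta)$.

Apply Markov's inequality to $\sum y_t^2$ and $\sum h_t^2$, and Chebyshev's inequality to the martingale $\sum(y_t+h_t^2/2)$. With $\mathbb P$-probability $1-O(\delta)$, we obtain
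$$\sum y_t^2\le\frac1{100}\qquad\text{and}\qquad\sum y_t\ge-\frac1{10}.$$
On this event the likelihood ratio $\prod(1+y_t)^2$ is at least $e^{-0.22}>0.8$, because $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Consequently
$$\mathbb Q(\hat\tau\ge\tau_0+D)\ge0.8\,\big(\mathbb P(\hat\tau\ge\tau_0+D)-O(\delta)\big).$$
Average over the pairing. By (2.1), the left side is at most $\alpha+O(\delta)$ and the right side is at least $0.8(1-\alpha)-O(\delta)$. This is impossible for small $\delta$. ∎

### B.2 The Upper Bound

Consider one layer with labels $y\in\Omega$. Let $e_+$ and $e_-$ be the averages of $\hat z$ over the two communities. The random permutation makes $\hat z$ exchangeable within each community. Since $P_y=P_{-y}$, it also gives $\mathbb Ee_+^2=\mathbb Ee_-^2$.

Thus $\mathbb E\hat z_1\hat z_v$ equals $\frac12\mathbb E(e_+^2+e_-^2)+O(1/N)$ if $y_1=y_v$, and equals $\mathbb Ee_+e_-$ otherwise. We have $\bar z=(e_++e_-)/2$ and $y^T\hat z/N=(e_+-e_-)/2$. So for $v\ne1$,
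$$\mathbb E[\hat z_1\hat z_v-\bar z^2]=y_1y_v\,\mathbb E(y^T\hat z/N)^2+O(1/N).$$
We take $\hat c_1=1$. By (R3) and Hoeffding's inequality, a batch lying on one side of $\tau$ computes each $y_1y_v$ correctly except with probability $\alpha^4$. There are at most $2N/\alpha$ estimates up to time $2/\alpha$. All those from such batches are therefore correct except with probability $2\alpha^2$.

The set $[n]$ contains both a switching and a non-switching node. This is certain if $n=N$, and otherwise fails with probability at most $2(1-s/N)^n\le2\alpha^2$. The vector $(y_1y_v)_{v\le n}$ then changes at $\tau$. The two fingerprints differ by a nonzero polynomial in $\xi$ of degree at most $N$, so they coincide with probability at most $N/p\le\alpha^2$.

Each running sum, each fingerprint and $\xi$ take $O(\log N)$ bits, so $m$ bits suffice when $C_2$ is large. A sweep lasts $O(\log N+N\log^3N/(sm))$ layers. It also lasts $O(N\log N)$ layers, so the initial sweep ends before $\tau_0$.

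Outside the exceptional events, no sweep that ends before $\tau$ raises the alarm, and the alarm is raised by the end of the first sweep that starts at or after $\tau$. Hence (2.1) holds with $D$ equal to twice the length of a sweep. ∎
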